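# The Optimal Late-Start Error of Closed-Form Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed closed-form diffusion models generate samples by averaging the exact empirical score over perturbations of size $\sigma$. To save steps, one starts them at a late time $T$ from noised training data. The known bound on the resulting 2-Wasserstein error at time $1-\epsilon$ is $O(\sigma)$, with a constant exponential in $1/\epsilon^2$. We determine how far this bound can be improved, for the continuous-time sampler with fixed input perturbations and data in the unit ball of a fixed dimension $d\ge2$. If the perturbations do not average to zero, two training points make the exponential constant necessary. If they do, the best constant valid for all $T$ is of order $\sqrt{\log(1/\epsilon)}$. More generally, for perturbations whose mean has norm $a$, the worst error over training sets and start times is of order
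$$\min\Big\{1,\ \sqrt a+a\log(1/\epsilon)+\sigma\sqrt{\log(1/\epsilon)}\Big\}.$$
This holds when the perturbations have comparable $L^2$ and $L^6$ norms, $\sigma$ and $\epsilon$ are small, and $\sigma\ge\exp(-\epsilon^{-1/2})$. The lower bound comes from a pair of points, a Cantor set and a thin wedge. The matching upper bound assumes no separation, smoothness or manifold structure of the data.

## 1 Introduction

A diffusion model driven by the exact score of its noised training set returns training points. Scarvelis, Sáez de Ocáriz Borde and Solomon (2025) obtain new samples without training by averaging this score over $M$ perturbations of its input. Their *smoothed closed-form diffusion model* ($\sigma$-CFDM) owes much of its speed to a shortcut. It skips the time interval $[0,T]$ and begins from the unsmoothed model's distribution at time $T$, which is an explicit Gaussian mixture. Their image experiments use $T=0.98$ and $T=0.99$.

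Their Theorem 5.2 justifies this shortcut by showing that it changes the model distribution at time $1-\epsilon$ by $O(\sigma)$ in $W_2$. The theorem leaves two questions open:

1. Its constant grows like $\exp(D^2/\epsilon^2)$, where $D$ is the diameter of the data. Is this growth real?
2. What is the error when $\sigma$ is too large for such a bound to be informative?

At $T=1-\epsilon$, the late-start error is the distance between the smoothed model and the noised training set. The second question therefore also asks how far smoothing can move a diffusion model from memorization.

Both answers depend on the *mean* of the perturbations. A mean of norm $a$ carries a fraction of order $a$ of the samples across gaps in the data, at a cost of $\sqrt a$ in $W_2$. Centered perturbations carry a fraction of order $\sigma^2/g^2$ across a gap of length $g$. This costs $\sigma^2$ in $W_2^2$ whatever $g$ is, so the error counts length scales. Independent Gaussian draws are centered in expectation, but their sample mean is almost surely nonzero.

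We make the following contributions, all for the continuous-time sampler with fixed input perturbations and data in the unit ball.

1. In Section 4, we state the worst-case error up to constants in fixed dimension $d\ge2$, under a moment condition and for small but not exponentially small $\sigma$. We deduce that centering the perturbations lowers the optimal constant from $\exp(\Theta(1/\epsilon^2))$ to $\Theta(\sqrt{\log(1/\epsilon)})$.
2. In Section 5, we construct the three training sets that give the lower bound.
3. In Section 6, we give the matching upper bound. When $\epsilon\le\sigma/\sqrt d$, its constant is polylogarithmic in the number of training points and independent of the dimension.

## 2 Related work

*Score smoothing* has been studied in several settings since Scarvelis et al. (2025). Chen (2025) solves the sampling dynamics of a piecewise linear smoothed score for evenly spaced points on a line. Gabriel et al. (2025) give asymptotic KL bounds for the stochastic sampler with data on a linear subspace, using a Gaussian approximation of the empirical score. Farghly et al. (2025) and Yao and Paulin (2026) study the density obtained by smoothing the log-density at one noise level, which is generally not the law of the ODE sampler. Yao and Paulin also use antithetic perturbations to reduce variance, so centering is not new as an algorithmic device. We know of no earlier lower bound for the late-start error.

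Wasserstein bounds for diffusion samplers usually apply Grönwall's inequality (Kwon et al., 2022; Benton et al., 2024; Beyler and Bach, 2025), and the bound of Scarvelis et al. is of this kind. Sarkar (2026) computes the amplification of trajectory errors for a symmetric two-component mixture. Our first example uses the same geometry but bounds the distance between distributions from below. Cont (2026) and Zhou (2026) show that a small score error alone does not make a sampler stable.

One can avoid Grönwall's inequality in total variation by controlling derivatives of the score error and following density ratios along trajectories (Huang et al., 2024; Li et al., 2024). We borrow this idea. We also borrow the observation that Gaussian noise has small components along differences of data points (Li and Yan, 2024; Azangulov et al., 2024). In our setting these tools give total variation bounds of order $a/\epsilon+\sigma^2/\epsilon^2$, which are vacuous once $\epsilon\le\sigma$. To reach the optimal rate, we also bound how far the misplaced mass can travel.

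## 3 Preliminaries: The late-start error

A training set $X=(x_1,\dots,x_N)$ is a finite list of points in the closed unit ball of $\mathbb R^d$, with repetitions allowed. Throughout, $\tau=1-t$, and likewise $\tau_0=1-t_0$, $\tau_T=1-T$ and so on. Let $\rho_t$ be the law of $tx+\tau\xi$, where $x$ is a uniform training point and $\xi\sim\mathcal N(0,I)$. Put
$$m_t(z)=\frac{\sum_i x_i\,e^{-|z-tx_i|^2/2\tau^2}}{\sum_i e^{-|z-tx_i|^2/2\tau^2}}.$$
The field $v_t(z)=(m_t(z)-z)/\tau$ satisfies $\partial_t\rho_t+\operatorname{div}(\rho_tv_t)=0$ (Liu et al., 2023).

Given a probability measure $\eta$ on $\mathbb R^d$, the smoothed field is
$$v^\eta_t(z)=\frac{\bar m_t(z)-z}{\tau},\qquad \bar m_t(z)=\int m_t(z+\zeta)\,\eta(d\zeta).\tag{1}$$
The $\sigma$-CFDM with perturbations $\zeta_1,\dots,\zeta_M$ is the case $\eta=\frac1M\sum_m\delta_{\zeta_m}$. Exact Gaussian smoothing is the case where $\eta$ is Gaussian.

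Let $\Phi_{t,u}$ be the flow of (1) from time $t$ to time $u$. The model distribution with start time $T\le1-\epsilon$ is
$$\mu_T=(\Phi_{T,1-\epsilon})_\#\rho_T .$$
The *late-start error* is $W_2(\mu_0,\mu_T)$. Note that $\mu_{1-\epsilon}=\rho_{1-\epsilon}$. Integrating $\frac{d}{dt}(z_t/\tau)=\bar m_t(z_t)/\tau^2$ gives
$$\Phi_{T,t}(Tx+\tau_T\xi)\in\tau\xi+t\operatorname{conv}(X),\tag{2}$$
so any two of the measures $\mu_T$ are within distance $2$.

We describe $\eta$ by
$$\bar\zeta=\int\zeta\,d\eta,\qquad a=|\bar\zeta|,\qquad \sigma=\Big(\int|\zeta|^6d\eta\Big)^{1/6}.$$
Thus $a\le\sigma$, and $\sigma$ is the usual smoothing parameter up to a factor depending on the unscaled noise. We call $\eta$ *$\kappa$-spread* if $\int|\zeta|^2d\eta\ge\kappa^2\sigma^2$. Finally, $L=\log(1/\epsilon)$.

## 4 The optimal error bound

**Theorem 4.1 (Worst-case late-start error).** *For every $d\ge2$ and $\kappa\in(0,1]$ there are $c,C>0$ with the following property. Let $\eta$ be $\kappa$-spread, let $\epsilon\le c$, and let $\exp(-\epsilon^{-1/2})\le\sigma\le c$. Put*
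$$\mathcal R=\min\{1,\ \sqrt a+aL+\sigma\sqrt L\}.$$
*Then for every $T\in[1-2\epsilon,1-\epsilon]$,*
$$c\,\mathcal R\le\sup_X W_2(\mu_0,\mu_T)\le C\,\mathcal R.$$
*The upper bound holds for every $T\in[0,1-\epsilon]$.*

Suppose that the $M$ perturbations are drawn independently from $\mathcal N(0,\sigma_0^2I)$ and then held fixed. With probability at least $0.9$ we have $\sigma\asymp\sigma_0$, $a\asymp\sigma_0/\sqrt M$ and $\kappa\asymp1$, with constants depending only on $d$. The rate is then
$$\min\Big\{1,\ \frac{\sqrt{\sigma_0}}{M^{1/4}}+\frac{\sigma_0L}{\sqrt M}+\sigma_0\sqrt L\Big\}.$$
Replacing the draws by a single antithetic pair $\pm\zeta$ removes both terms that involve $M$.

The next result gives the best constant in a bound of the form $O(\sigma)$.

**Corollary 4.2 (Optimal constant).** *Fix $d\ge2$ and a law $p$ on $\mathbb R^d$ with $\int|\zeta|^6dp=1$. Let $\eta$ be the law of $\sigma\zeta$ for $\zeta\sim p$, and put*
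$$K(T,\epsilon)=\sup_{0<\sigma\le1}\ \sup_X\ W_2(\mu_0,\mu_T)/\sigma .$$

1. *If $p$ has nonzero mean, then for each fixed $T\in(0,1)$ and all small $\epsilon$,*
$$c_{p,T}\exp\!\big(1/(40\epsilon^2)\big)\le K(T,\epsilon)\le2\exp\!\big(1/(2\epsilon^2)\big).$$
2. *If $p$ is centered, then $\sup_TK(T,\epsilon)\asymp\sqrt{\log(1/\epsilon)}$ as $\epsilon\to0$. Moreover, $K(T,\epsilon)\le C_d/(1-T)$ for all $\epsilon\le1-T$.*

Appendix A.7 proves both statements. The upper bound in part 1 is the Grönwall estimate of Scarvelis et al., and the lower bound shows that its exponent has the right order. For a fixed start time, an $O(\sigma)$ bound that is uniform in $\epsilon$ holds exactly when the perturbations are centered.

## 5 Three hard training sets

### 5.1 Two points

**Proposition 5.1 (A nonzero mean moves mass across a gap).** *For each $T\in(0,1)$ there is $c>0$ with the following property. Let $X=(-n,n)$ for a unit vector $n$, and put $a_n=|\langle\bar\zeta,n\rangle|$. If $\sigma,\epsilon\le c$ and $a_n\ge\max\{\sigma^2/c,\ e^{-1/(20\epsilon^2)}\}$, then*
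$$W_2(\mu_0,\mu_T)\ge c\sqrt{a_n}\qquad\text{and}\qquad W_2(\mu_0,\rho_{1-\epsilon})\ge c\sqrt{a_n}.$$

The proof is in Appendix A.4. Early in sampling, the mean pushes a fraction of order $a_n$ of the trajectories across the bisector. Later, the flow carries them toward the other training point. A late start omits the first stage. The training set need not depend on the perturbations.

### 5.2 A Cantor set

**Proposition 5.2 (Errors accumulate over scales).** *For every $d\ge1$ and $\kappa\in(0,1]$ there is $c>0$ with the following property. If $\eta$ is $\kappa$-spread, $\epsilon\le c$, $\exp(-\epsilon^{-1/2})\le\sigma\le\sqrt\epsilon$ and $a\le\sigma^2L$, then some collinear training set satisfies*
$$W_2(\mu_0,\rho_{1-\epsilon})\ge c\,\sigma\sqrt L .$$

The proof is in Appendix A.5. To second order, smoothing moves mass from a heavy cluster to a lighter neighbor. We repeat an unbalanced pair of clusters at order $L$ scales, and each scale contributes order $\sigma^2$ to $W_2^2$.

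### 5.3 A thin wedge

**Proposition 5.3 (Drift at small noise levels).** *For every $d\ge2$ and $\kappa\in(0,1]$ there is $c>0$ with the following property. If $\eta$ is $\kappa$-spread, $\sigma\le c$ and $\epsilon\le\sigma^2$, then some planar training set satisfies*
$$W_2(\mu_0,\rho_{1-\epsilon})\ge c\min\{1,\ aL+\sigma\sqrt L\}.$$

The proof is in Appendix A.6. The data fill a wedge of length about $\ell$ and width somewhat smaller than $\sigma$. Perturbed queries fall outside the wedge, and projecting them back moves them slightly away from the tip. In the time variable $\log(1/\tau)$, samples drift at speed of order $a+\sigma^2/\ell$. The example quantifies a retreat from extreme points like the one observed by Scarvelis et al. (2025, Appendices D and H).

## 6 A matching upper bound

The softmax weights depend on a perturbation only through its components along differences of training points. We therefore use the seminorm and the effective dimension
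$$|y|_X=\max_{x_i\ne x_j}\frac{|\langle y,x_i-x_j\rangle|}{|x_i-x_j|}\le|y|,\qquad H=1+\min\{d,\log N\},$$
where an empty maximum is zero.

**Theorem 6.1 (Stability for every training set).** *Let $\eta$ have a finite first moment. Let $\sigma>0$ and $a\in[0,\sigma]$ be any numbers with $|\bar\zeta|_X\le a$ and $\int|\zeta|_X^6\,d\eta\le\sigma^6$. For $T\in[0,1-\epsilon]$ put $L_T=1+\log(\tau_T/\epsilon)$. Then, with an absolute constant $C$,*
$$W_2(\mu_T,\rho_{1-\epsilon})\le CH^C\Big(1+\sqrt d\min\{1,\epsilon/\sigma\}\Big)\Big(\sqrt{a\tau_T}+aL_T+\sigma\sqrt{L_T}\Big).$$

The proof is in Appendix A.2. While the noise level halves from $\tau\ge\sigma$, smoothing misplaces mass of order $a/\tau+\sigma^2/\tau^2$. An energy estimate shows that this mass typically travels a further distance of order $\tau+aL_T+\sigma\sqrt{L_T}$ at most. Kantorovich duality lets us combine these costs without using the Lipschitz constant of the flow.

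For example, take $\eta=\mathcal N(0,\sigma_0^2I)$ with $\sigma_0\le1/2$, and stop at $\epsilon=\sigma_0/\sqrt d$. The theorem applies with $a=0$ and $\sigma=C\sigma_0\sqrt H$. It places $\mu_0$ within
$$C\sigma_0(1+\log N)^C\sqrt{\log(d/\sigma_0)}$$
of the empirical distribution, although a typical perturbation has length $\sigma_0\sqrt d$.

## 7 Conclusion and future work

We have determined the worst-case late-start error of a smoothed CFDM in fixed dimension, in the parameter range of Theorem 4.1. The exponential constant in the earlier bound is necessary for uncentered perturbations. Centering replaces it by $\sqrt{\log(1/\epsilon)}$, and no centered noise law with a finite sixth moment improves on this order uniformly in the start time.

Our results concern the ODE with fixed input perturbations. They do not cover Euler discretization, the nearest-neighbor score estimator, or independent Gumbel perturbations of the softmax weights. The lower bounds also do not address the mixture obtained by redrawing the perturbations for each sample. We have not optimized the power of $H$ in Theorem 6.1, and its optimal value remains open.

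## A Proofs

We write
$$\delta_t=v_t^\eta-v_t,\qquad \alpha_t=\frac a\tau+\frac{\sigma^2}{\tau^2},\qquad \tau_*=\max\{\sigma,\epsilon\},\qquad t_*=1-\tau_* .$$
In Appendices A.1–A.3, $a\le\sigma$ are upper bounds as in Theorem 6.1, and $C$ denotes absolute constants. The notation $\|\cdot\|_k$ refers to the $L^k$ norm of a random variable. On compact time intervals in $[0,1)$, $m_t$ and its derivatives are bounded. This justifies differentiating under $\eta$ and makes each $\Phi_{t,u}$ a diffeomorphism.

### A.1 A local estimate

Fix $t$, a training point $x$ and a vector $\xi$. Put $h_j=x_j-x$, $u_j=th_j/\tau$ and
$$\psi_t(x)=\log\frac{\sum_je^{-|u_j|^2/8}}{\sum_je^{-|u_j|^2}},\qquad B=B_t(x,\xi)=1+\sqrt{\psi_t(x)}+|\xi|_X .$$

**Lemma A.1.** *If $\tau\ge\sigma$ and $z=tx+\tau\xi$, then $|v^\eta_t(z)|_X\le CB$ and*
$$|\delta_t(z)|+|\langle\delta_t(z),\xi\rangle|+\tau|\operatorname{div}\delta_t(z)|\le CB^4\alpha_t.$$
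*For every $t$ and $k$, a uniform $x$ and an independent standard Gaussian $\xi$ satisfy $\|B\|_k\le C_k\sqrt H$.*

*Proof.* The softmax weights at $z+\tau\theta$ are proportional to $\exp(\langle\xi+\theta,u_j\rangle-|u_j|^2/2)$. Let $E_\theta$ denote the average over $j$ with these weights. With $b=|\xi+\theta|_X$,
$$-b^2/2-|u_j|^2/2\le\langle\xi+\theta,u_j\rangle\le b^2+|u_j|^2/4.\tag{3}$$
Hence $E_\theta e^{|u|^2/8}\le\exp(\psi_t(x)+3b^2/2)$. Since $|h_j|/\tau=|u_j|+|h_j|\le|u_j|+2$, the $k$-th moments of $|u|$ and $|h|/\tau$ under $E_\theta$ are at most $C_k(B+|\theta|_X)^k$. The bound on
$$v_t^\eta(z)=x-\xi+\int E_{\zeta/\tau}[h/\tau]\,d\eta$$
follows.

The quantities $\delta_t$, $\langle\delta_t,\xi\rangle$ and $\tau\operatorname{div}\delta_t$ each equal $\int(f(\zeta/\tau)-f(0))\,d\eta$, where $f(\theta)$ is respectively
$$E_\theta[h/\tau],\qquad E_\theta\langle h/\tau,\xi\rangle,\qquad \operatorname{tr}\operatorname{Cov}_\theta(h/\tau,u).$$
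Differentiating an average $E_\theta$ in direction $y$ takes a covariance with $\langle y,u\rangle$, and $|\langle y,u\rangle|\le|y|_X|u|$. In all three cases, therefore,
$$|Df(0)[y]|\le CB^3|y|_X,\qquad |D^2f(\theta)[y,y]|\le C(B+|\theta|_X)^4|y|_X^2 .$$
Taylor's formula bounds the integral by $C(B^3a/\tau+B^4\sigma^2/\tau^2+\sigma^6/\tau^6)\le CB^4\alpha_t$.

It remains to bound the moments of $B$. The variable $|\xi|_X$ is at most $|\xi|$, and it is a maximum of at most $N^2$ absolute standard Gaussians. Also $0\le\psi_t\le\log N$. To bound $\psi_t$ in terms of $d$, partition $\mathbb R^d$ into unit cubes. If a cube $Q$ contains $n_Q$ of the points $tx_i/\tau$, the denominator in $\psi_t(x_i)$ is at least $e^{-d}n_Q$ for each of them. Thus
$$\mathbb Ee^{\psi_t(x)}\le\frac{e^d}N\sum_j\sum_Q\sup_{y\in Q}e^{-|y-tx_j/\tau|^2/8}\le C^d,$$
and so $\|\psi_t(x)\|_k\le C_kd$. ∎

### A.2 Proof of Theorem 6.1

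By (2) we may assume $\sigma\le1$. In this subsection $\lesssim$ hides a factor $CH^C$. The proof has three steps: a displacement bound for every trajectory, a better bound for typical trajectories, and a conversion to $W_2$.

For $z=tx+\tau\xi$ with $x$ uniform and $\xi$ Gaussian, put
$$\Gamma_t=\operatorname{div}\delta_t(z)-\frac{\langle\delta_t(z),\xi\rangle}\tau,\qquad G_t(z)=\frac{\operatorname{div}(\rho_t\delta_t)}{\rho_t}(z)=\mathbb E[\Gamma_t\mid z].$$
Gaussian integration by parts gives $\mathbb E[\Gamma_t\mid x]=0$. By Lemma A.1,
$$\|G_t\|_{L^{16}(\rho_t)}\le\|\Gamma_t\|_{16}\lesssim\alpha_t/\tau\qquad(\tau\ge\sigma).\tag{4}$$
Along $z_u=\Phi_{t,u}(z_t)$, the logarithmic derivative of $\rho_u(z_u)\det\nabla\Phi_{t,u}$ is $G_u(z_u)$. If $z_t\sim\rho_t$, a change of variables therefore gives
$$\mathbb E\Big[f(z_u)\exp\int_t^uG_r(z_r)\,dr\Big]=\int f\,d\rho_u.\tag{5}$$

#### A.2.1 Displacement of every trajectory

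**Lemma A.2.** *Let $t_0\le t<1$ and $s=\log(\tau_0/\tau)$. For every training point $x$ and vector $\xi$, the vector $y=\Phi_{t_0,t}(t_0x+\tau_0\xi)-tx-\tau\xi$ satisfies*
$$|y|\le C\big(\tau_0B_{t_0}(x,\xi)+\sigma\big)\sqrt{1+s}+Cas.$$

*Proof.* Dots denote derivatives in $s$, so $\dot t=\tau$ and $\dot\tau=-\tau$. Take $h_j$, $u_j$ and $B$ at time $t_0$, and put $R=\tau_0B+\sigma$. At the trajectory's position plus $\zeta$, the softmax weights $p_j$ are proportional to $e^{-c_j/\tau^2}$, where
$$c_j=\tfrac12|y-th_j|^2-\langle\tau\xi+\zeta,th_j\rangle .$$
Let $\mathsf E$ average over $\zeta\sim\eta$ and then over $j\sim p$. Define
$$b=\mathsf E[th]-y,\qquad U=\mathsf E|y-th|^2,\qquad P=(\mathsf E|th|^2)^{1/2},\qquad I=\int_0^s|b|^2 .$$
Equation (1) gives $\dot y=b+\tau\mathsf Eh$ with $y(0)=0$. Hence
$$|b|\le\sqrt U,\qquad |y|\le\sqrt{sI}+2\tau_0,\qquad P\le\sqrt U+\sqrt{sI}+2\tau_0.\tag{6}$$

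With $Z=\sum_je^{-|u_j|^2/8}$, consider the free energy
$$\mathcal F=-\tau^2\int\log\Big(\frac1Z\sum_je^{-c_j/\tau^2}\Big)d\eta=\mathsf Ec+\tau^2S,\qquad S=\mathsf E\log(Zp_j).$$
The relative entropy of $p$ with respect to $e^{-|u_j|^2/8}/Z$ is nonnegative. Since $t_0\le t$, this gives $\tau^2S\ge-e^{-2s}P^2/8$. By (3), $\mathcal F(0)\le CR^2$.

*Growth of $\mathcal F$.* Differentiation gives $\dot{\mathcal F}=\mathsf E\dot c-2\tau^2S$, where
$$\dot c_j=\langle y-th_j,\dot y-\tau h_j\rangle+\tau\langle\xi,th_j\rangle-\tau\langle\tau\xi+\zeta,h_j\rangle.$$
Using $|h_j|\le2$, we obtain
$$\dot{\mathcal F}\le-|b|^2+4\tau\sqrt U+\tau BP+2\tau(\tau B+\sigma)+e^{-2s}P^2/4 .$$
Since $\tau\le\tau B\le Re^{-s}$, (6) yields
$$\dot{\mathcal F}+\dot I\le C(1+s)e^{-s}(R^2+U+I).\tag{7}$$

*Lower bound on $\mathcal F$.* Let $h'$ be a copy of $h$ independent of $(\zeta,h)$. Both $h'$ and $h-h'$ are differences of training points, so
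$$\mathsf E\langle\zeta,th\rangle=\mathsf E\langle\bar\zeta,th'\rangle+\mathsf E\langle\zeta,t(h-h')\rangle\le aP+\sigma\sqrt{2U}.$$
It follows that
$$\mathcal F\ge U/2-Re^{-s}P-aP-\sigma\sqrt{2U}-e^{-2s}P^2/8.$$
By (6), $e^{-s}P\le\sqrt U+\sqrt I/2+2R$. Hence $e^{-2s}P^2/8\le\frac38(U+I/4+4R^2)$. Also $a\sqrt{sI}\le I/4+a^2s$ and $a\le\sigma\le R$. Young's inequality applied to the remaining terms gives an absolute $C_0$ with
$$V:=\mathcal F+I+C_0R^2+a^2s\ge R^2+(U+I)/16 .$$

By (7), $\dot V\le a^2+C(1+s)e^{-s}V$. The coefficient of $V$ is integrable on $[0,\infty)$, so $V\le C(R^2+a^2s)$. Thus $I\le C(R^2+a^2s)$, and (6) completes the proof. ∎

#### A.2.2 Displacement of typical trajectories

For uniform $x$ and Gaussian $\xi$, put
$$\Delta_t=\|\Phi_{t,1-\epsilon}(tx+\tau\xi)-x\|_4,\qquad D_T=aL_T+\sigma\sqrt{L_T}.$$

**Lemma A.3.** *For $t\in[T,1-\epsilon]$, we have $\Delta_t\lesssim\tau+D_T+\epsilon\sqrt d$.*

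*Proof.* The case $\tau=\epsilon$ is immediate, and the case $\tau\le\sigma$ follows from Lemmas A.1 and A.2. Suppose $\tau>\tau_*$. Define times $t=t_0<\dots<t_n=t_*$ by $\tau_k=\max\{2^{-k}\tau,\tau_*\}$. Let $z_u$ be the trajectory from $tx+\tau\xi$, and put $J(u)=\int_t^u|G_r(z_r)|\,dr$. By (5), for $f\ge0$,
$$\mathbb E[f(z_u);\,J(u)\le1]\le e\int f\,d\rho_u.\tag{8}$$
Let $k^*$ be the largest $k$ with $J(t_k)\le1$. If $k^*=k<n$, then $\int_t^{t_{k+1}}|G_r(z_r)|\mathbf 1_{J(r)\le1}\,dr\ge1$. We have $\alpha_r\le2\sigma/(1-r)$ for $r\le t_*$. Markov's and Minkowski's inequalities, together with (4) and (8), give
$$\mathbb P(k^*=k)\lesssim(\sigma/\tau_k)^{16}.\tag{9}$$
This also holds for $k=n$ when $\tau_n=\sigma$. Otherwise $t_n=1-\epsilon$.

On $\{k^*=k\}$, draw a fresh pair $(x',\xi')$ from the uniform-times-Gaussian law conditioned on $t_kx'+\tau_k\xi'=z_{t_k}$. By (8) and Cauchy–Schwarz,
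$$\mathbb E[f(x',\xi');\,k^*=k]\le\sqrt e\,\|f(x,\xi)\|_2\,\mathbb P(k^*=k)^{1/2}.\tag{10}$$
By (9), $\sum_k\mathbb P(k^*=k)^{1/2}\lesssim1$. Hence $\|\xi'\|_4\lesssim\sqrt d$ and $\big\||\xi'|_X\big\|_4\lesssim1$.

Write $z_{1-\epsilon}=(1-\epsilon)x'+\epsilon\xi'+y'$. If $t_{k^*}=1-\epsilon$, then $y'=0$. Otherwise we apply Lemma A.2 from time $t_{k^*}$. With (9) and (10), this gives
$$\mathbb E|y'|^4\lesssim D_T^4+L_T^2\sum_k\tau_k^4(\sigma/\tau_k)^8\lesssim D_T^4 .$$
Finally,
$$|x'-x|=|x'-x|_X\le|z_{t_{k^*}}-z_t|_X+\tau(2+|\xi|_X+|\xi'|_X).$$
The first term on the right is at most $\int_t^{t_*}|v^\eta_r(z_r)|_X\mathbf 1_{J(r)\le1}\,dr$. Its $L^4$ norm is $\lesssim\tau$ by (8) and Lemma A.1. Adding these bounds proves the lemma. ∎

#### A.2.3 From misplaced mass to $W_2$

**Lemma A.4.** *With $\gamma_t=\|\Gamma_t\|_4$, for all $0\le T\le T'\le1-\epsilon$,*
$$W_2(\mu_T,\mu_{T'})\le8\int_T^{T'}\gamma_t\Delta_t\,dt+2\Big(\int_T^{T'}\gamma_t\Delta_t^2\,dt\Big)^{1/2}.$$

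*Proof.* Let $\Pi$ be the projection onto a closed ball centered at the origin, and let $\nu_t=\Pi_\#\mu_t$. It suffices to bound $W(t)=W_2(\nu_t,\nu_T)$ and then let the radius tend to infinity.

Put $Y=\Pi\,\Phi_{t,1-\epsilon}(tx+\tau\xi)$. Define $Y'$ in the same way from the same $x$ and an independent $\xi'$. Both have law $\nu_t$, and $\|Y-Y'\|_4\le2\Delta_t$. For a continuous function $\phi$ on the ball, (5) applied from time $0$ gives
$$\int\phi\,d\nu_t=\mathbb E\Big[\phi(\Pi z_{1-\epsilon})\exp\int_0^tG_r(z_r)\,dr\Big].$$
Differentiating, and using (5) again and $\mathbb E[\Gamma_t\mid x]=0$, we find
$$\frac d{dt}\int\phi\,d\nu_t=\mathbb E[\Gamma_t\phi(Y)]=\mathbb E\big[\Gamma_t(\phi(Y)-\phi(Y'))\big].\tag{11}$$
Fubini's theorem justifies the integrated form of (11). Its right side is continuous in $t$, so it holds at every $t$. In particular, $\nu_t$ is Lipschitz in total variation, and hence $W^2$ is Lipschitz.

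Fix $t$ at which $W^2$ is differentiable. By Kantorovich duality on a compact set (Santambrogio, 2015, Chapter 1), there are continuous $\phi,\phi^c$ with $\phi(y)+\phi^c(y')\le|y-y'|^2/2$ everywhere, and with equality almost surely under an optimal coupling $\pi$ of $\nu_t$ and $\nu_T$. The function $u\mapsto W(u)^2/2-\int\phi\,d\nu_u$ is minimized at $t$. So the derivative of $W^2/2$ at $t$ equals (11).

Let $\ell(y)=\mathbb E_\pi[\,|y-y'|\mid y\,]$, so that $\|\ell\|_{L^2(\nu_t)}\le W(t)$. For $\nu_t$-almost every $y$ and every $\tilde y$, the duality relations give
$$\phi(\tilde y)-\phi(y)\le\ell(y)|\tilde y-y|+|\tilde y-y|^2/2.$$
Therefore $|\phi(Y)-\phi(Y')|\le(\ell(Y)+\ell(Y'))|Y-Y'|+|Y-Y'|^2/2$. Hölder's inequality yields
$$\frac d{dt}\frac{W^2}2\le4\gamma_t\Delta_tW+2\gamma_t\Delta_t^2 .$$
Since $W(T)=0$, the maximum $\bar W$ of $W$ on $[T,T']$ satisfies $\bar W^2\le8\bar W\int\gamma\Delta+4\int\gamma\Delta^2$. This implies the claim. ∎

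#### A.2.4 Completion of the proof

If $\tau_T=\epsilon$, the distance is zero. If $\tau_T\le\sigma$, we compare both measures with the empirical distribution. Lemma A.3 then gives $W_2(\mu_T,\rho_{1-\epsilon})\lesssim D_T+\epsilon\sqrt d$, as required.

Suppose $T<t_*$. The preceding cases bound $W_2(\mu_{t_*},\rho_{1-\epsilon})$. Moreover,
$$\int_T^{t_*}\frac{\alpha_t}\tau\,dt\le\alpha_{t_*}\le2,\qquad \int_T^{t_*}\alpha_t\,dt\le aL_T+\sigma,\qquad\int_T^{t_*}\alpha_t\tau\,dt\le a\tau_T+\sigma^2L_T.$$
By (4) and Lemmas A.3 and A.4,
$$W_2(\mu_T,\mu_{t_*})\lesssim\sqrt{a\tau_T}+D_T+\epsilon\sqrt{d\,\alpha_{t_*}} .$$
The theorem follows because
$$\epsilon\sqrt{\alpha_{t_*}}=\frac{\epsilon}{\tau_*}\sqrt{a\tau_*+\sigma^2}\le\min\{1,\epsilon/\sigma\}\,(\sqrt{a\tau_T}+\sigma).\qquad∎$$

### A.3 Transport across a gap

If $X$ lies in a linear subspace, the projection of (1) onto that subspace is the same equation with $\eta$ projected. Projection does not increase $W_2$. We may therefore prove the lower bounds inside the subspace.

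Let $d=1$, and let $F_t$ be the distribution function of $\rho_t$. Since $\partial_tF_t=-\rho_tv_t$, the quantile $Q_t=F_t(z_t)$ of a smoothed trajectory satisfies
$$\frac{dQ_t}{dt}=\rho_t(z_t)\,\delta_t(z_t).\tag{12}$$

Let $\omega(y,r)$ be the fraction of training points in $[y-r,y+r]$. Call $X$ *regular* if
$$\omega(y,R)\le27\sqrt{R/r}\ \omega(x,r)\qquad\text{for all }y\in\mathbb R,\ x\in X,\ 0<r\le R.$$
Let $l<l+g$ be consecutive values in a regular set. Let $q$ be the fraction of points that are at most $l$, and put
$$w=\omega(l,2g),\qquad\beta=a/g+\sigma^2/g^2 .$$

Regularity implies $\psi_t\le C$. Write $\xi_i=(z-tx_i)/\tau$ and apply Lemma A.1 separately in each summand of $\rho_t(z)$. For $\tau\ge\sigma$ this gives the first of the bounds
$$\rho_t(z)|\delta_t(z)|\le\frac{C\alpha_t}{\tau}\cdot\frac1N\sum_ie^{-\xi_i^2/4},\qquad \frac1N\sum_ie^{-\xi_i^2/8}\le Cw\sqrt{1+\tau/g}.\tag{13}$$
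The second follows from regularity. For $t\ge1/2$, sum over intervals of length $\tau/t$. For $t<1/2$, bound the left side by $\omega(0,2+2g)=1$.

**Lemma A.5.** *There is an absolute $A_0$ with the following property. Let $A\ge A_0$ and $t_A=1-g/A$, and assume*
$$\tau_*\le g/A,\qquad 12(24\sigma)^6<g^7,\qquad e^{-g^2/(72\tau_*^2)}\le w\beta/(2A).\tag{14}$$
*Put $z_t^-=t(l+g/3)$ and $z_t^+=t(l+2g/3)$. Then:*

1. *If $Q_{t_A}\ge q+w\beta/A$, then $z_{1-\epsilon}\ge z^+_{1-\epsilon}$.*
2. *If $Q_{t_A}\le q-w\beta/A$, then $z_{1-\epsilon}\le z^-_{1-\epsilon}$.*
3. *$F_{1-\epsilon}(z^-_{1-\epsilon})\ge q-w\beta/A$.*

*Proof.* Take $A_0\ge4$, so that $t_A\ge1/2$. We first show that no trajectory crosses $z_t^+$ leftward during $[t_A,1)$.

Use $x=l+g$ as the base point in Appendix A.1, and put $b=tg/\tau\ge A/2$. At the query $t(x-5g/12)$ we have $\xi=-5b/12$. Points left of the gap have $u_j\le-b$, so their unnormalized weights satisfy $e^{\xi u_j-u_j^2/2}\le e^{-u_j^2/12}$. Points with $|u_j|\le1$ have unnormalized weight at least $e^{-b}$. By regularity, the softmax average of the negative part of $u$ is at most
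$$Ce^b\sum_{k\ge0}(b+k+1)^{3/2}e^{-(b+k)^2/12}\le1$$
if $A_0$ is large. Hence $m_t\ge x-g/b\ge x-g/6$ at this query. Since $m_t$ is nondecreasing, the same bound holds at $z_t^++\zeta$ whenever $\zeta\ge-g/24$. Markov's inequality and (14) now give
$$\bar m_t(z_t^+)\ge x-g/6-2(24\sigma/g)^6>z_t^+/t .$$
The claim follows from $\frac d{dt}(z_t/t)=(\bar m_t(z_t)-z_t/t)/(t\tau)$. Symmetrically, no trajectory crosses $z_t^-$ rightward.

The same is true of the unsmoothed flow, which keeps $Q$ constant. As $F_u(z_u^-)\to q$ when $u\to1$, we conclude that $F_t(z_t^-)\le q$ for $t\ge t_A$.

While $z_t\in[z_t^-,z_t^+]$ and $t\in[t_A,t_*]$, every $|\xi_i|$ is at least $g/(6\tau)$, and $\alpha_t\le\beta(g/\tau)^2$. By (12) and (13), the total change of $Q$ during such a stay is at most
$$Cw\beta\int_A^\infty r\,e^{-r^2/288}\,dr\le w\beta/(4A).$$
Suppose $Q_{t_A}\ge q+w\beta/A$ and $z_t<z_t^+$ throughout $[t_A,t_*]$. The trajectory starts right of $z^-$ and cannot reach it, since that would require $Q\le q$. So $Q_{t_*}\ge q+3w\beta/(4A)$. But the Gaussian tail bound gives $F_{t_*}(z^+_{t_*})\le q+e^{-g^2/(72\tau_*^2)}$, which contradicts (14). The trajectory is therefore at or right of $z^+$ at some time, and it stays there. This proves part 1. Part 2 is symmetric, and part 3 follows from the same tail bound. ∎

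### A.4 Proof of Proposition 5.1

After projecting and reflecting, $X=(-1,1)$ and $\eta$ has mean $a=a_n>0$. This set is regular, with $g=2$, $q=1/2$, $w=1$ and $a/2\le\beta\le a$. Here $m_t(z)=\tanh(tz/\tau^2)$. Put
$$j(u)=\int_0^u\rho_t(0)\,\frac t{\tau^3}\,dt,$$
which is positive and increasing for $u>0$. Choose $A\ge\max\{A_0,8/j(T)\}$ with $t_A\ge T$. For small $c$, the hypotheses imply (14).

On $[0,t_A]$ we have $\delta_t(z)=a\,m_t'(z)/\tau+O_A(\sigma^2)$ uniformly in $z$. By (12), a trajectory with initial quantile $1/2+O_A(a)$ keeps a quantile of that form, so $z_t=O_A(a)$. Since $a^2\le\sigma^2$,
$$\frac{dQ_t}{dt}=a\,j'(t)+O_A(\sigma^2).$$
For small $c$, the error integrates to at most $a/A$.

One-dimensional flows preserve order, and the initial quantile is uniform on $(0,1)$. With $r=(1-\epsilon)/3$, Lemma A.5 therefore gives
$$\begin{aligned}\mu_0([r,\infty))&\ge\tfrac12+a\big(j(t_A)-2/A\big),\\ \mu_T((-\infty,-r])&\ge\tfrac12-a\big(j(t_A)-j(T)+2/A\big),\\ \rho_{1-\epsilon}((-\infty,-r])&\ge\tfrac12-a/A .\end{aligned}$$
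Any coupling of $\mu_0$ with either of the other two measures moves mass at least $a\,j(T)/2$ through a distance at least $2r\ge1/3$. ∎

### A.5 Proof of Proposition 5.2

Project onto a line along which the second moment $\sigma_2^2$ of $\eta$ is at least $\kappa^2\sigma^2/d$. We will choose a large $A$, then a small $\lambda\le1/100$, and then take $\epsilon$ small. All these choices depend only on $d$ and $\kappa$.

*The training set.* Let $n$ be the largest integer with $\lambda^n\ge\epsilon^{1/8}$, and let
$$X=\Big\{\sum_{k=1}^nb_k\lambda^k:\ b_k\in\{0,\sqrt\lambda,1\}\Big\},\qquad N=3^n\le\epsilon^{-1/16}.$$
A *level-$k$ block* consists of the points sharing $b_1,\dots,b_{k-1}$. It is all of $X$ for $k\le1$ and a single point for $k>n$. All level-$k$ blocks have the same mass $w_k$ and diameter at most $1.02\lambda^k$. Distinct level-$k$ blocks are at least $\lambda^{k-1/2}/2\ge5\lambda^k$ apart.

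For $r\in(\lambda^{k+1},\lambda^k]$, it follows that $\omega(y,r)\le w_k$ for all $y$ and $\omega(x,r)\ge w_k/9$ for $x\in X$. Since $w_k\le3w_{k+1}$ and $3\le\lambda^{-1/2}$, the set is regular.

Consider a level $k$ with $\epsilon^{1/8}\le\lambda^k\le\epsilon^{1/16}$. In any level-$k$ block, take the gap between the points with $b_k=\sqrt\lambda$ and those with $b_k=1$. Then $g=\lambda^k(1-O(\sqrt\lambda))$ and $w=w_k$. The hypotheses give, uniformly as $\epsilon\to0$,
$$g\to0,\qquad \tau_*/g=O(\epsilon^{3/8}),\qquad ag/\sigma^2\to0,\qquad\sigma^4/g^5\to0.\tag{15}$$
In particular, $\beta=(1+o(1))\sigma^2/g^2=O(\epsilon^{3/4})$. Also $w\beta\ge\epsilon\exp(-2\epsilon^{-1/2})$, so (14) holds for small $\epsilon$. We follow a trajectory with $|Q_0-q|\le w\beta$.

*Early times.* For $\tau\ge Ag$ we have $\alpha_t\le\beta g/\tau$. By (13), $Q$ changes by at most $Cw\beta/\sqrt A$ during these times. The bounds (13) also give $|Q_t-q|\le C_Aw\beta$ for all $t\le t_A$.

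*Times at the scale of the gap.* Put $r=\tau/g\in[1/A,A]$ and $y=(z-tl)/g$. Rescale the data by $x\mapsto(x-l)/g$ and divide their masses by $w$. As $\lambda\to0$, the chosen block converges to $\frac23\delta_0+\frac13\delta_1$, and all other blocks recede to infinity. By regularity, the rescaled mass within distance $R\ge1$ of the origin is at most $C\sqrt R$. The other blocks therefore contribute $o(1)$ to Gaussian sums with polynomial weights.

Let $\varphi$ be the standard Gaussian density and $\Psi$ its upper tail. Fix $A$ and let $\lambda,\epsilon\to0$, so that $t\to1$. Uniformly over levels, blocks, $r\in[1/A,A]$ and bounded $y$,
$$\begin{aligned}\frac{F_t(z)-q}w&\to\tilde F_r(y)=\tfrac13\Psi\Big(\frac{1-y}r\Big)-\tfrac23\Psi\Big(\frac yr\Big),\\ \frac{g\rho_t(z)}w&\to\tilde F_r'(y)>0,\\ \frac{m_t(z)-l}g&\to\tilde m_r(y)=\frac{\varphi((1-y)/r)}{\varphi((1-y)/r)+2\varphi(y/r)} .\end{aligned}$$
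The last convergence holds with three derivatives in $y$. Along our trajectory, $(Q_t-q)/w\to0$. By monotonicity, its position $y$ converges uniformly to the unique zero $y_r$ of $\tilde F_r$.

We expand $m_t(z+\zeta)$ to second order on $\{|\zeta|\le g\}$. The complement has probability at most $(\sigma/g)^6$, and there we use $|m_t|\le1$. With (15), this gives
$$\delta_t(z_t)=\frac{\sigma_2^2}{2g^2r}\big(\tilde m_r''(y_r)+o(1)\big)+O_A\Big(\frac ag+\frac{\sigma^3}{g^3}+\frac{\sigma^6}{g^7}\Big)=\frac{\sigma_2^2}{2g^2r}\,\tilde m_r''(y_r)+o(\beta).$$
By (12), the change in $Q$ over this range of times is
$$\frac{w\sigma_2^2}{2g^2}\int_{1/A}^A\tilde F_r'(y_r)\,\tilde m_r''(y_r)\,\frac{dr}r+o(w\beta).\tag{16}$$

*The integrand is positive.* The equation $\Psi((1-y_r)/r)=2\Psi(y_r/r)$ implies $1-y_r<y_r$. The Gaussian hazard rate $\varphi/\Psi$ is strictly increasing, so
$$\frac{\tilde m_r(y_r)}{1-\tilde m_r(y_r)}=\frac{(\varphi/\Psi)((1-y_r)/r)}{(\varphi/\Psi)(y_r/r)}<1 .$$
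Thus $\tilde m_r(y_r)<1/2$. Since $\tilde m_r''=\tilde m_r(1-\tilde m_r)(1-2\tilde m_r)/r^4$, the integrand is positive. Let $j>0$ be the integral in (16) restricted to $[1,2]$, an absolute constant.

*Summing over gaps.* Put $c_0=\min\{1,j\kappa^2/(8d)\}$. Choose $A\ge\max\{A_0,2/c_0\}$ so that the early change is at most $c_0w\beta$. Then take $\lambda$ and $\epsilon$ small enough that (16) is at least $3c_0w\beta$. We obtain $Q_{t_A}\ge Q_0+2c_0w\beta$.

Let $u\in(q-c_0w\beta,\ q-c_0w\beta/2)$. By Lemma A.5, the $u$-quantile of $\mu_0$ is at least $z^+_{1-\epsilon}$, and that of $\rho_{1-\epsilon}$ is at most $z^-_{1-\epsilon}$. They differ by at least $g/6$. On the line, $W_2^2$ is the integral of the squared difference of quantiles. This interval of values of $u$ therefore contributes at least $c_0w\sigma^2/72$.

Distinct gaps give disjoint intervals, because their values of $q$ differ by at least $1/N\ge\epsilon^{1/16}$, while $\beta=O(\epsilon^{3/4})$. The block masses at each level sum to one. There are at least $L/(16\log(1/\lambda))-1$ admissible levels, so $W_2^2\ge c\sigma^2L$. ∎

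### A.6 Proof of Proposition 5.3

Put $\ell=c_1\min\{1,aL+\sigma\sqrt L\}$, where $c_1\le1/8$ will be chosen at the end. Asymptotic notation refers to $\sigma\to0$ with $c_1$ fixed. Since $\epsilon\le\sigma^2$, we have $\sigma/\ell\to0$. Since $\ell\le2\sigma L$, we also have $\sigma^2/\ell\ge\sqrt\epsilon/(2L)$.

*The training set.* We choose two orthogonal axes and project onto their plane.

- If $a\ge\sigma^2/\ell$, the first axis points along $\bar\zeta$ and the second is arbitrary.
- Otherwise, the second axis satisfies $\int\zeta_2^2\,d\eta\ge\kappa^2\sigma^2/d$, and the first is oriented so that $\bar\zeta_1\ge0$.

Put $\kappa_1=(\kappa^2/d)^{5/4}$. In the second case, Hölder's inequality gives $\int|\zeta_2|\,d\eta\ge\kappa_1\sigma$.

Let $\mathcal C=\{y:|y_2|\le\theta y_1\}$ with $\theta=\kappa_1\sigma/(14\ell)\le1$. Take an $\epsilon^2$-net of $\mathcal C\cap\{y_1\le4\ell\}$ consisting of $O(\epsilon^{-4})$ points of that set. Add equally many copies of the origin. The resulting training set lies in the ball of radius $6\ell<1$.

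We follow trajectories with $|z_0|\le3$, which have probability more than $0.98$. By (2), they stay within $3\tau$ of the truncated cone. Suppose that $\epsilon\le\tau\le\epsilon^{3/4}$ and that the current position $z$ has first coordinate $z_1\le\ell$. For small $\sigma$,
$$z_1\ge-3\tau,\qquad|z_2|\le5\theta\ell,\qquad|z|\le2\ell .$$

*The softmax average is close to a projection.* Let $\Pi$ be the projection onto $\mathcal C$, and let $p=z+\zeta$. If $|\zeta|\le\ell$, then $|\Pi p|\le|p|\le3\ell$, so some $tx_i$ is within $\epsilon^2$ of $\Pi p$. The softmax weights have entropy at most $\log N$. Together with Jensen's inequality, this gives
$$|tm_t(p)-p|^2\le\min_i|tx_i-p|^2+2\tau^2\log N.$$
As $tm_t(p)$ lies in the convex set $\mathcal C$,
$$|tm_t(p)-\Pi p|^2\le|tm_t(p)-p|^2-|\Pi p-p|^2\le C\tau^2L .$$
If $|\zeta|>\ell$, we use $|m_t(p)-\Pi p|\le9|\zeta|$. Integrating over $\eta$ yields
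$$\Big|\bar m_t(z)-\int\Pi(z+\zeta)\,d\eta\Big|\le C\tau\sqrt L+9\sigma^6/\ell^5=o(\sigma^2/\ell).\tag{17}$$

*The projection pushes along the axis.* The vector $n=\Pi p-p$ has nonnegative inner product with $(1,\pm\theta)$, so $n_1\ge\theta|n_2|$. Since $\Pi p\in\mathcal C$, we also have $|p_2|-\theta p_1\le|n_2|+\theta n_1$. Hence
$$n_1\ge\tfrac\theta2\max\{0,\ |p_2|-\theta p_1\}.$$
In the first case we use only $n_1\ge0$. In the second case,
$$\int n_1\,d\eta\ge\tfrac\theta2(\kappa_1\sigma-7\theta\ell)=\frac{\kappa_1^2\sigma^2}{56\,\ell}.$$
Let $s=\log(1/\tau)$. In both cases, (17) gives
$$\frac{dz_1}{ds}=\bar\zeta_1+\int n_1\,d\eta-o(\sigma^2/\ell)\ge c_2(a+\sigma^2/\ell)$$
for small $\sigma$, where $c_2\in(0,1]$ depends only on $d$ and $\kappa$.

*Conclusion.* The range $\epsilon\le\tau\le\epsilon^{3/4}$ has length $L/4$ in $s$. At least one of $aL$ and $\sigma\sqrt L$ is at least $\ell/(2c_1)$. Taking $c_1=c_2/32$ therefore makes $c_2(a+\sigma^2/\ell)L/4\ge2\ell$. Every trajectory under consideration reaches $\{z_1\ge\ell\}$ and cannot leave it.

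So $\mu_0$ gives this half-plane mass at least $0.98$. The copies of the origin give $\rho_{1-\epsilon}(z_1\le3\epsilon)\ge0.49$. Hence $W_2^2\ge0.47(\ell-3\epsilon)^2$, and $\epsilon=o(\ell)$. ∎

### A.7 Proofs of Theorem 4.1 and Corollary 4.2

*Theorem 4.1.* The upper bound follows from Theorem 6.1, the triangle inequality and (2).

For the lower bound, first take $T=1-\epsilon$. If $a\ge\sigma^2L$, then Proposition 5.1, used with $T=1/2$ and $n=\bar\zeta/a$, applies for small $\epsilon$ and gives $W_2(\mu_0,\rho_{1-\epsilon})\ge c\sqrt a$. If $a<\sigma^2L$, then $\sqrt a<\sigma\sqrt L$. We treat the other two terms of $\mathcal R$ as follows.

- If $\epsilon\le\sigma^2$, Proposition 5.3 supplies both.
- If $\epsilon>\sigma^2$, then $aL\le2\sqrt{a\sigma}\log(1/\sigma)\le C\sqrt a$. The term $\sigma\sqrt L$ is either at most $\sqrt a$ or is supplied by Proposition 5.2.

In every case, one of the three training sets has $W_2(\mu_0,\rho_{1-\epsilon})\ge c\mathcal R$.

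For $T\in[1-2\epsilon,1-\epsilon]$, Theorem 6.1 gives
$$W_2(\mu_T,\rho_{1-\epsilon})\le C_d(\sqrt{a\epsilon}+\sigma)\le C_d\big(\sqrt\epsilon+\sigma+L^{-1/2}\big)\mathcal R.$$
This is at most $c\mathcal R/2$ when $\sigma$ and $\epsilon$ are small. The triangle inequality completes the proof. ∎

*Corollary 4.2, part 1.* Choose $\sigma$ so that $a=\exp(-1/(20\epsilon^2))$. The ratio $a/\sigma$ is a positive constant, so Proposition 5.1 applies for small $\epsilon$. It gives $K(T,\epsilon)\ge c_{p,T}\,a^{-1/2}$, which is the lower bound.

For the upper bound, $\nabla m_t$ is $t/\tau^2$ times a covariance matrix of norm at most one. The distance $r(t)$ between smoothed and unsmoothed trajectories from a common point therefore satisfies $r'\le(r+\sigma)/\tau^3$. It is at most $\sigma\exp(1/(2\epsilon^2))$ at time $1-\epsilon$. We apply this with start times $0$ and $T$ and use the triangle inequality.

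*Corollary 4.2, part 2.* Theorem 6.1 with $a=0$ gives $\sup_TK(T,\epsilon)\le C_d\sqrt L$. Theorem 4.1 with $\sigma=\epsilon$ gives the matching lower bound.

For the last claim, (2) settles the case $\sigma\ge\tau_T$. If $\sigma<\tau_T$, then on $[0,T]$ we have $\Delta_t\le C_d$ by (2) and $\gamma_t\le C_d\sigma^2/\tau^3$ by (4). Lemma A.4 gives
$$W_2(\mu_0,\mu_T)\le C_d\big(\sigma^2/\tau_T^2+\sigma/\tau_T\big)\le2C_d\,\sigma/\tau_T.\qquad∎$$
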